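# A Short Coupling Proof that Stochastic Gradient Discrete Langevin Dynamics Is Asymptotically Unbiased

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Stochastic Gradient Discrete Langevin Dynamics (SGDLD) estimates its jump rates from a cache of mini-batches that is emptied at every jump. Its main guarantee is that the bias disappears as the step size goes to zero. The existing argument recursively expands a product of dependent random matrices and then takes two limits. We replace it with one coupling and a union bound. The new proof gives convergence over every fixed time horizon, where the original treats an infinitesimal one, and it does not need the assumed bound on likelihood ratios. When that bound holds, similar bookkeeping also justifies long-run averages with Polyak or decreasing step sizes.

## 1 INTRODUCTION

Locally balanced samplers explore a discrete space by jumping to neighbors at rates that depend on probability ratios (Zanella, 2020; Power & Goldman, 2019). The underlying continuous time chain is called the Discrete Langevin Dynamics (DLD) (Sun et al., 2023). For a target defined through a large dataset, one would like to compute the rates from mini-batches, as Welling & Teh (2011) do for gradients.

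However, the rates are nonlinear in the data, so their mini-batch estimates are biased. Anonymous (n.d.), hereafter *the SGDLD paper*, removes this bias by pooling all batches drawn since the last jump. Its main theorem, Proposition 4.1, states that the resulting sampler is asymptotically unbiased. The analysis is awkward because the random rates at each step depend on the earlier moves.

In this paper, we charge the error to each visit to a state instead of to each step. We run the sampler alongside a chain that knows the exact rates. One visit is unlikely to separate them, and the expected number of visits stays bounded as the step size shrinks. These two facts prove the theorem.

The paper proceeds as follows:

- In Section 3, we define the sampler and recall what the original argument establishes.
- In Section 4, we state the theorem in a stronger form, together with a supplement on long-run averages.
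- In Appendix A, we give complete proofs. The proof of the main theorem is Appendix A.1.

## 2 Preliminaries

**Discrete Langevin Dynamics.** Let $\pi$ be a positive probability distribution on a finite set $\mathcal X$, with symmetric neighborhoods $\mathcal N(x)\not\ni x$. Let $g:(0,\infty)\to(0,\infty)$ be continuous with $g(a)=ag(1/a)$. The DLD has the rate matrix

$$R(x,y)=g\Big(\frac{\pi(y)}{\pi(x)}\Big)1_{\{y\in\mathcal N(x)\}}\quad(y\ne x),\qquad R(x,x)=-Z(x),\qquad Z(x)=\sum_{y\neq x}R(x,y).\tag{1}$$

The identity for $g$ gives $\pi(x)R(x,y)=\pi(y)R(y,x)$, so $\pi R=0$. Put $\Lambda=\max_xZ(x)$. For $\epsilon\Lambda\le1$, we call the Markov chain with transition matrix $I+\epsilon R$ the *exact chain*.

**Maximal Coupling.** Two distributions $p,q$ on $\mathcal X$ can be sampled jointly so that the samples differ with probability

$$\|p-q\|_{\rm TV}=\tfrac12\sum_y|p(y)-q(y)|=\sum_y\big(p(y)-q(y)\big)_+ .$$

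To do so, give the pair $(y,y)$ mass $\min\{p(y),q(y)\}$ and pair the remaining mass arbitrarily. No coupling has a smaller probability of disagreement (Levin & Peres, 2017, Chapter 4).

## 3 Sampling with Cached Rates

### 3.1 Stochastic Distribution

As in the SGDLD paper, the target has the form $\pi(x)\propto\phi(\mathbb E_\xi[\psi(x,\xi)])$, where $\xi$ is a random mini-batch. Each $\psi(x,\xi)$ is integrable and takes values in an interval on which $\phi$ is positive and continuous. The SGDLD paper leaves the continuity of $\phi$ and $g$ implicit when it asserts that the estimated rates converge. It holds in all of that paper's examples.

Given a *stream* $\xi_1,\xi_2,\dots$ of independent copies of $\xi$, the rates out of $x$ estimated from the first $m$ batches are

$$r_m(x,y)=g\left(\frac{\phi\big(\frac1m\sum_{i=1}^m\psi(y,\xi_i)\big)}{\phi\big(\frac1m\sum_{i=1}^m\psi(x,\xi_i)\big)}\right)1_{\{y\in\mathcal N(x)\}},\qquad z_m(x)=\sum_{y\ne x}r_m(x,y).\tag{2}$$

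By the strong law of large numbers and continuity,

$$e_m(x):=\sum_{y\ne x}|r_m(x,y)-R(x,y)|\longrightarrow0\quad\text{almost surely.}\tag{3}$$

### 3.2 The Sampler

A *visit* to $x$ consists of the steps from arrival at $x$ up to and including the next jump. Each visit starts with an empty cache and adds one fresh batch per step. At its $m$-th step, the sampler moves to $y\neq x$ with probability $\epsilon\,r_m(x,y)$, and otherwise stays at $x$.

We may draw the whole stream of a visit at the moment it begins, independently of the past, and discard the unused batches. This does not change the law of the states $x_0,x_1,\dots$.

If $\epsilon z_m(x)>1$, we use the normalized probabilities $r_m(x,y)/z_m(x)$. This convention only serves to allow unbounded rates. With bounded rates and small $\epsilon$, it is never invoked.

### 3.3 Challenge in the Analysis

Let $\hat P_{\epsilon,N}(x,\cdot)$ be the law of $x_N$ when $x_0=x$. The SGDLD paper assumes bounded likelihood ratios and formalizes asymptotic unbiasedness, in its Equation 24, as

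$$\lim_{h\to0}\ \lim_{N\to\infty}\frac{\hat P_{h/N,N}-\exp(hR)}{h}=0.\tag{4}$$

A worst-case bound for one step does not give this. Just after a jump, the cache holds one batch and the transition probabilities can be wrong by order $\epsilon$. Summing $h/\epsilon$ such errors gives order $h$.

The original argument expands two steps according to whether the first one jumps, and then iterates to obtain a first order expansion in $h$ with remainder $O(h\epsilon)$. That remainder should be $O(h^2)$. For example, with two states and noiseless unit rates, the probability of being in the other state tends to $(1-e^{-2h})/2$, whereas the expansion gives $h$. The corrected remainder still yields Equation 4. It does not directly extend to longer times, since the cache is generally not empty at time $h$.

## 4 Asymptotic Unbiasedness

### 4.1 Constant Step Size with Cache

During $N$ steps of size $h/N$, one visit accumulates an error of at most $\frac hN(e_1+\dots+e_N)$. This is $h$ times the average of a sequence that tends to zero. Multiplying by the expected number of visits gives the main result.

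**Proposition 4.1.** *Fix $h>0$, let $\epsilon\Lambda\le1$, and put $N=\lfloor h/\epsilon\rfloor$. For every initial state $x_0$,*

$$\big\|\hat P_{\epsilon,N}(x_0,\cdot)-(I+\epsilon R)^N(x_0,\cdot)\big\|_{\rm TV}\le(1+\Lambda h)\,\Delta,\qquad \Delta=\max_x\mathbb E\min\Big\{1,\ \epsilon\sum_{m=1}^Ne_m(x)\Big\}.\tag{5}$$

*As $\epsilon\to0$, we have $\Delta\to0$ and $\hat P_{\epsilon,N}\to\exp(hR)$.*

The proof is in Appendix A.1. In particular, the inner limit in Equation 4 is zero for every $h$, which proves the theorem of the SGDLD paper.

**Remark.** Equation 5 also gives a rate. If $\xi$ takes finitely many values and $\phi,g$ are continuously differentiable, then $e_m$ is at most a constant times the largest error of the sample means in Equation 2. Hence $\mathbb Ee_m\le\sigma/\sqrt m$ for some $\sigma$, and the bound is at most $2\sigma(1+\Lambda h)\sqrt{h\epsilon}$.

### 4.2 Polyak and Decreasing Step Sizes

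Unbiasedness can also be asked of a single long run. The SGDLD paper estimates expectations under $\pi$ using the weighted empirical distribution

$$\mu_N=\frac{\sum_{n<N}\epsilon_n\delta_{x_n}}{\sum_{n<N}\epsilon_n},\tag{6}$$

where $\epsilon_n$ is the size of the step from $x_n$ and $\delta_x$ is the unit row vector at $x$. Its proof does not address this estimator, so we treat it separately.

Here we assume that the neighborhood graph is connected and has at least two states. We also use the hypothesis of bounded likelihood ratios, in the form in which the original proof uses it: the ratios inside $g$ in Equation 2 are uniformly bounded. In both models of the SGDLD paper, this follows from a bound $U$ on the ratio for a single data point.

**Example: Quenched Model.** The cached ratio is $\sum_i\pi(y|u_i)/\sum_i\pi(x|u_i)$, which is at most $U$.

**Example: Bayesian Learning.** With $D$ data points, the cached ratio is the prior ratio times the $D$-th power of a geometric mean of likelihood ratios. It is at most $U^D$ times the prior ratio.

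Exchanging $x$ and $y$ bounds the ratios away from zero as well. There are therefore constants $\ell,L$ such that $0<\ell\le z_m(x),Z(x)\le L$. Then $e_m\le2L$, and Equation 3 with bounded convergence gives

$$d_M:=\max_x\mathbb E\sup_{m>M}e_m(x)\longrightarrow0\qquad(M\to\infty).\tag{7}$$

We let $\epsilon_n$ be any function of $n$, the state and the cache such that $\epsilon_nz_m(x_n)\le1$, where $m$ is the current cache size, and

$$c\,\eta_n\le\epsilon_n\le\eta_n.\tag{8}$$

Here $c>0$ is fixed, and $(\eta_n)$ is a bounded positive deterministic sequence with $\sum_n\eta_n=\infty$. This covers constant and decreasing steps. It also covers the Polyak rule $h_n/Z(x_n)$ and its estimated version $h_n/z_m(x_n)$, with $\eta_n=h_n/\ell$ and $c=\ell/L$.

**Proposition 4.2.** *Under these assumptions, there is a constant $C$, depending only on $R,\ell,L,c$, such that for every $M\ge1$,*

$$\limsup_{N\to\infty}\mathbb E\|\mu_N-\pi\|_2\le C\Big(M\limsup_{n\to\infty}\eta_n+d_M\Big).\tag{9}$$

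*Thus the long-run error tends to zero as $\limsup_n\eta_n\to0$, and it equals zero if $\eta_n\to0$.*

The proof is in Appendix A.2.

## 5 Related Work

The closest work is the SGDLD paper, which contains the algorithm, the theorem, and the only earlier proof we know of. Two of our ingredients appear there. Its Appendix A averages the estimated rates over cache sizes, and its Appendix B.1 observes that the sampler is Markovian from one visit to the next. We combine them through a coupling, which removes the matrix expansion. For the dynamics with exact rates, Livingstone et al. (2025) develop a general theory.

Coupling an approximate chain to an exact one until they separate is a standard method; see Johndrow & Mattingly (2017), and Rudolf & Schweizer (2015) for related perturbation bounds. Bertazzi et al. (2021) study discretizations of piecewise deterministic processes. Building on their work, Fearnhead et al. (2024) bound the total variation error of stochastic gradient versions of those processes. Their rates are averages of single-datum rates, so no cache is needed. The martingale step in Appendix A.2 is a finite state version of the consistency argument of Teh et al. (2016), which in turn draws on Lamberton & Pagès (2002).

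## 6 Discussion

The cached estimate is poor only near the start of a visit. Shrinking the step size makes that part of the visit shorter in simulated time, while the expected number of visits stays bounded. This accounts for the asymptotic unbiasedness of SGDLD.

Like the original theorem, our results require the ratios in Equation 2 to be evaluated exactly on the cached data. Replacing them by gradient approximations can leave an error that does not vanish. The constants in our bounds may also be large when the jump rates vary widely between states.

## REFERENCES

Anonymous. Stochastic gradient discrete Langevin dynamics. Manuscript under double-blind review, n.d.

Andrea Bertazzi, Joris Bierkens, and Paul Dobson. Approximations of piecewise deterministic Markov processes and their convergence properties. *arXiv:2109.11827*, 2021.

Paul Fearnhead, Sebastiano Grazzi, Chris Nemeth, and Gareth O. Roberts. Stochastic gradient piecewise deterministic Monte Carlo samplers. *arXiv:2406.19051*, 2024.

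James E. Johndrow and Jonathan C. Mattingly. Coupling and decoupling to bound an approximating Markov chain. *arXiv:1706.02040*, 2017.

Damien Lamberton and Gilles Pagès. Recursive computation of the invariant distribution of a diffusion. *Bernoulli*, 8(3):367–405, 2002.

David A. Levin and Yuval Peres. *Markov Chains and Mixing Times*. American Mathematical Society, second edition, 2017.

Samuel Livingstone, Giorgos Vasdekis, and Giacomo Zanella. Foundations of locally-balanced Markov processes. *arXiv:2504.13322*, 2025.

Samuel Power and Jacob Vorstrup Goldman. Accelerated sampling on discrete spaces with non-reversible Markov processes. *arXiv:1912.04681*, 2019.

Daniel Rudolf and Nikolaus Schweizer. Perturbation theory for Markov chains via Wasserstein distance. *arXiv:1503.04123*, 2015.

Haoran Sun, Hanjun Dai, Bo Dai, Haomin Zhou, and Dale Schuurmans. Discrete Langevin samplers via Wasserstein gradient flow. In *International Conference on Artificial Intelligence and Statistics*, pp. 6290–6313, 2023.

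Yee Whye Teh, Alexandre H. Thiery, and Sebastian J. Vollmer. Consistency and fluctuations for stochastic gradient Langevin dynamics. *Journal of Machine Learning Research*, 17, 2016.

Max Welling and Yee Whye Teh. Bayesian learning via stochastic gradient Langevin dynamics. In *International Conference on Machine Learning*, pp. 681–688, 2011.

Giacomo Zanella. Informed proposals for local MCMC in discrete spaces. *Journal of the American Statistical Association*, 115(530):852–865, 2020.

## A Deferred Proofs

### A.1 Proof of Proposition 4.1

Start the sampler and the exact chain at $x_0$. Couple their moves maximally, given everything drawn so far, until they first differ. Afterwards, run them independently.

Suppose they are still together at the $m$-th step of a visit to $x$, and let $p$ and $q$ be the laws of their respective next states. Then $\|p-q\|_{\rm TV}\le\sum_{y\ne x}|p(y)-q(y)|=\epsilon e_m(x)$. (For a normalized step, $p(x)=0$ and $p(y)\le\epsilon r_m(x,y)$, so again $\sum_y(p(y)-q(y))_+\le\epsilon e_m(x)$.)

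Given its stream, a visit begun together therefore separates the chains within $N$ steps with probability at most $\min\{1,\epsilon\sum_{m\le N}e_m(x)\}$. The stream is independent of the past, so this probability is at most $\Delta$ given the history before the visit.

Apart from the first, every visit begun together follows a jump of the exact chain. In $N$ steps, that chain makes at most $N\epsilon\Lambda\le\Lambda h$ jumps in expectation. A union bound over visits gives

$$\mathbb P(\text{the chains separate within }N\text{ steps})\le(1+\Lambda h)\,\Delta,$$

which implies Equation 5.

As $\epsilon\to0$, Equation 3 gives $\epsilon\sum_{m\le N}e_m(x)\le\frac hN\sum_{m\le N}e_m(x)\to0$ almost surely, so $\Delta\to0$ by bounded convergence. Finally, $(I+\epsilon R)^N\to\exp(hR)$. □

### A.2 Proof of Proposition 4.2

Write $\|\cdot\|$ for the Euclidean norm. Fix $\eta>\limsup_n\eta_n$ and put $\tau_N=\sum_{n<N}\eta_n$. Let $v_n$ be the row of estimated rates used at step $n$, with diagonal entry chosen so that the row sums to zero. If the cache holds $m$ batches, then $\|v_n-R(x_n,\cdot)\|\le2e_m(x_n)$.

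**Error of one visit.** Consider a visit to $x$ that lasts $T$ steps. Condition on its stream and on the preceding history. The size $s_m$ of its $m$-th step, if that step is reached, is then deterministic, and $\mathbb P(T=m)=s_mz_m(x)\,\mathbb P(T\ge m)$. The conditional expected duration of the visit is therefore

$$\sum_ms_m\,\mathbb P(T\ge m)\le\frac1\ell\sum_m\mathbb P(T=m)\le\frac1\ell .$$

Suppose that all $s_m\le\eta$. Splitting the sum at $m=M$ and averaging over the stream gives

$$\mathbb E\sum_{m\le T}s_me_m(x)\le2LM\eta+d_M/\ell .$$

This applies to every visit that starts after some fixed step. The earlier visits are bounded in number and obey the same bound with $\sup_n\eta_n$ in place of $\eta$. Since the expected number of jumps in $N$ steps is at most $L\tau_N$,

$$\mathbb E\sum_{n<N}\epsilon_n\|v_n-R(x_n,\cdot)\|\le2L\tau_N\,(2LM\eta+d_M/\ell)+O(1).\tag{10}$$

**Telescoping.** The vectors $W_n=\delta_{x_{n+1}}-\delta_{x_n}-\epsilon_nv_n$ are martingale differences with $\mathbb E\|W_n\|^2\le2\,\mathbb P(x_{n+1}\ne x_n)\le2L\eta_n$. By orthogonality, $\mathbb E\|\sum_{n<N}W_n\|\le\sqrt{2L\tau_N}$. Moreover,

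$$\Big(\sum_{n<N}\epsilon_n\Big)\mu_NR=\delta_{x_N}-\delta_{x_0}-\sum_{n<N}W_n-\sum_{n<N}\epsilon_n\big(v_n-R(x_n,\cdot)\big).$$

Because $\sum_{n<N}\epsilon_n\ge c\tau_N\to\infty$, Equation 10 yields

$$\limsup_{N\to\infty}\mathbb E\|\mu_NR\|\le\frac{2L}{c}\,(2LM\eta+d_M/\ell).$$

The matrix $R$ is irreducible, so its left kernel is spanned by $\pi$. The map $w\mapsto wR$ is therefore injective on vectors with zero sum. Hence $\|\mu-\pi\|\le K\|\mu R\|$ for all probability vectors $\mu$, with $K$ depending only on $R$. Letting $\eta\downarrow\limsup_n\eta_n$ proves Equation 9. The last assertion follows from Equation 7 by choosing $M$ large. □
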